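# A General Method for Centralized Regret in Cooperative Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative online learning, $m$ agents face the same adversarial losses, receive partial feedback, and exchange messages along a graph. Published guarantees treat particular feedback models, and the network enters their coefficient of $\sqrt T$. We remove this dependence for every partial-monitoring problem with a bounded information ratio, measured in total variation. With ratio $\beta$ and $N$ comparators, *every agent on every connected graph* has regret $O(\sqrt{(1+\beta/m)T\log N})$ plus a term independent of $T$. The leading term is optimal even on the complete graph. We also settle the case where the ratio is bounded only for the comparator actions. The optimal regret of agent $v$ is then $\Theta(\sqrt{\tau_vT\log N})$, where $\tau_v$ is essentially the time it needs to collect $\beta$ fresh observations. Applications include linear bandits, feedback graphs and noisy bandit convex optimization.

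## 1 Introduction

Partial monitoring is a general model of sequential decision making under limited feedback. In round $t\in[T]$, a learner chooses an action, suffers its loss under an unknown function $\ell_t$, and observes a signal that need not reveal this loss. In the cooperative version, $m$ learners occupy the vertices of a connected graph and face the same losses. Messages travel one edge per round. Given $N$ experts, where expert $i$ recommends the action $\xi_t(i)$, the *individual regret* of agent $v$ is

$$
\mathrm{Reg}_T(v)=\max_{i\in[N]}\ \mathbb E\sum_{t=1}^T\big(\ell_t(a_t^v)-\ell_t(\xi_t(i))\big).
$$

Taking one constant expert per action gives the usual regret against the best action.

For a single learner, an information ratio of $\beta$ yields regret $O(\sqrt{\beta T\log N})$ (Russo and Van Roy, 2016; Lattimore and György, 2021). The natural target for $m$ learners that share all observations immediately is the *centralized rate* $\sqrt{(1+\beta/m)T\log N}$. On a sparse graph, however, most observations arrive late, and late feedback is costly against an adversary (Weinberger and Ordentlich, 2002; Joulani et al., 2013).

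**Cooperative Multi-Armed Bandits.** For $K$ arms, Cesa-Bianchi et al. (2016) bounded the average regret by trading a communication radius against the delay it causes. On an arbitrary connected graph with enough agents, their rate is about $K^{1/4}\sqrt T$. Bar-On and Mansour (2019) obtained individual bounds in terms of each agent's degree. For *stochastic* arms, the network is known to cost only an additive term (Martínez-Rubio et al., 2019).

**Cooperation under Structured Feedback.** Ito et al. (2020) extended the delay-based approach to linear bandits, again with a network-dependent leading term. General problems raise a further difficulty. In convex bandits the useful loss estimators are biased, and in partial monitoring the losses can be hidden. This leaves open whether the network must affect the coefficient of $\sqrt T$ under structured feedback.

**Our Contributions.** We answer this question in two settings.

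- If the information ratio is bounded for all playable actions, every agent attains the centralized rate, up to an additive $O(\min\{m,\beta\}^4\log N)$ (Theorem 1).
- If it is bounded only for the actions that experts recommend, the network does affect the leading term. We determine the optimal rate for every graph and every agent (Theorems 2 and 3).

The first result rests on a correction that each agent computes from its own observations. It produces a negative term that cancels the cost of slow communication. Table 1 compares the guarantees.

**Table 1.** Leading terms of the regret bounds. Here $\iota_r$ is the independence number of the $r$-th power of the communication graph.

| Work | Feedback | Regret | Leading term |
|---|---|---|---|
| Cesa-Bianchi et al. (2016) | $K$ arms | average | $\sqrt{(r+1+K\iota_r/m)T\log K}$ |
| Bar-On and Mansour (2019) | $K$ arms | individual | $\tilde O(\sqrt{(1+K/\deg v)T})$ |
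| **Theorem 1** | ratio $\beta$ on all actions | individual | $\sqrt{(1+\beta/m)T\log N}$ |
| **Theorem 2** | ratio $\beta$ on comparators | individual | $\sqrt{\tau_vT\log N}$ |

**Organization.** Section 2 sets up the model and Section 3 develops the method. Sections 4 and 5 treat the two settings, Section 6 gives applications, and Section 7 concludes. Complete proofs appear in the appendices.

## 2 Preliminaries

### 2.1 Notation, Assumptions, and Definitions

A problem has a finite action set $\mathcal A$, a finite signal set $\Sigma$, and a set $\mathcal Z$ of outcomes. An outcome $z$ consists of a loss vector $\ell_z\in[0,1]^{\mathcal A}$ and a signal distribution $P_z(\cdot\mid a)$ for each action $a$. We take $\mathcal Z$ to be convex, passing to its convex hull if necessary.

For $p\in\Delta(\mathcal A)$, write $\ell_z(p)=\sum_ap(a)\ell_z(a)$. Let $\mathbb E_{p,z}$ denote expectation over $a\sim p$ and $\sigma\sim P_z(\cdot\mid a)$. We assume $N\ge2$, and $O(\cdot)$ hides universal constants only.

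The adversary fixes the outcomes $z_1,\dots,z_T$ and the advice in advance, and we write $\ell_t=\ell_{z_t}$. In round $t$, each agent $v$:

1. sees the advice $\xi_t$ and plays an action $a_t^v$;
2. observes a signal drawn from $P_{z_t}(\cdot\mid a_t^v)$, with fresh independent noise;
3. sends an arbitrary message to its neighbors.

Deterministic signals are allowed. An observation in $[0,1]$ can be made binary by unbiased random rounding. The agents know the problem, the graph and $T$. We write $B(v,r)$ for the set of agents within distance $r$ of $v$.

**Definition 1 (Information ratio).** Let $\alpha\ge0$, $\beta\ge1$ and $\mathcal C\subseteq\mathcal A$. The problem has *ratio $(\alpha,\beta)$ on $\mathcal C$* if, for every $q\in\Delta(\mathcal C)$ and all outcomes $(z_b)_{b\in\mathcal C}$, some $p\in\Delta(\mathcal A)$ satisfies

$$
\ell_{\bar z}(p)-\sum_bq(b)\ell_{z_b}(b)\le\alpha+\sqrt{\beta\sum_{a,b}p(a)q(b)D_{ab}^2}.
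\tag{2.1}
$$

Here $\bar z=\sum_bq(b)z_b$, and $D_{ab}$ is the total variation distance between $P_{z_b}(\cdot\mid a)$ and $P_{\bar z}(\cdot\mid a)$.

By Pinsker's inequality, (2.1) implies the usual mutual-information form of the ratio. Section 6 verifies (2.1) for standard feedback models.

### 2.2 Review of Existing Approaches

**Delay-type Analysis.** Pooling the observations of $k$ agents within radius $r$ divides the variance by $k$ and delays the update by about $r$ rounds. Schematically, the resulting bounds read

$$
\frac{\log N}{\eta}+\eta T\Big(\frac\beta k+r\Big),
\tag{2.2}
$$

where $\eta$ is a learning rate (Cesa-Bianchi et al., 2016; Ito et al., 2020). On a path, $k\approx r$, so (2.2) cannot go below order $\beta^{1/4}\sqrt{T\log N}$.

**Center-type Analysis.** Bar-On and Mansour (2019) let well-connected centers learn while the other agents copy them. This gives individual guarantees, and we use centers for the same purpose. Copying alone does not remove the term $\eta Tr$.

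## 3 A General Method for Negative Delay Terms

Our method has a slow learner shared by a team and a correction applied by each agent. Both use the following consequence of minimax duality, in the style of exploration by optimization (Lattimore and György, 2021; Foster et al., 2022).

**Lemma 1.** *Suppose the problem has ratio $(\alpha,\beta)$ on $\mathcal C$. Let $q$ be a strictly positive distribution on $[N]$, and let $\pi(1),\dots,\pi(N)\in\Delta(\mathcal C)$. There exist $p\in\Delta(\mathcal A)$, functions $g(i;a,\sigma)$ and numbers $M(i)$ such that, for all $i$ and $z$,*

$$
\ell_z(p)-\ell_z(\pi(i))\le\mathbb E_{p,z}\,g(i),\qquad \mathbb E_{p,z}\,g(i)^2\le M(i).
$$

*Moreover, $\langle q,M\rangle\le10\beta$, and $\langle q,g(\cdot\,;a,\sigma)\rangle\le\alpha$ for all $a,\sigma$.*

We fix one such choice for each input. The shared learner is a version of Prod (Cesa-Bianchi et al., 2007) that tolerates heavy-tailed estimates. It interleaves odd and even blocks, as in Weinberger and Ordentlich (2002).

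> **Algorithm 1: Block learner**
>
> **Input:** team $S$, serving probability $f$, block length $L$, rate $\eta\le1/(4L)$, bonus $\kappa\ge0$.
>
> Set $h=f|S|$ and let $q_1,q_2$ be uniform on $[N]$. Split $[T]$ into blocks $I_1,I_2,\dots$ of length $L$, the last possibly shorter.
>
> 1. In round $t\in I_j$, apply Lemma 1 to $q_j$ and the advice $\pi_t$, obtaining $(p_t,g_t,M_t)$.
> 2. Each $w\in S$ independently *serves* with probability $f$. If it serves, it plays $a\sim p_t$, observes $\sigma$, and records $\hat g_t^w(i)=g_t(i;a,\sigma)/f$. Otherwise it records $0$.
> 3. When the records of block $j$ have arrived, set $\hat U_j=|S|^{-1}\sum_{w\in S}\sum_{t\in I_j}\hat g_t^w$ and $Q_j=\sum_{t\in I_j}M_t$.
> 4. Set $q_{j+2}(i)\propto q_j(i)\Psi_j(i)$, where
> $$\Psi_j(i)=\max\{1+\eta\hat U_j(i)+\kappa Q_j(i),\ 1/4\}+12\eta^2Q_j(i)/h.$$

All agents forward all records. Hence any agent within distance $L$ of every member of $S$ can compute each $p_t$ in time.

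Let $\mathcal F_j$ be the history of all agents before block $j$, and write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$. Define

$$
r_t(i)=\ell_t(p_t)-\ell_t(\pi_t(i)),\qquad u_t(i)=\mathbb E_{p_t,z_t}\,g_t(i),\qquad U_j=\sum_{t\in I_j}u_t.
$$

Lemma 1 gives $u_t(i)\ge r_t(i)\ge-1$.

**Lemma 2.** *Suppose the problem has ratio $(\alpha,\beta)$ on $\mathcal C$, and the advice in block $j$ lies in $\Delta(\mathcal C)$ and is $\mathcal F_j$-measurable. Fix an expert $i$.*

*(a) If $x_j\in[-1/2,1/3]$ is $\mathcal F_j$-measurable and $e^{x_j}\le1+\eta U_j(i)+\kappa Q_j(i)$ for every $j$, then*

$$
\mathbb E\sum_jx_j\le2\ln N+\eta\alpha T+10\beta T\big(\kappa+13\eta^2/h\big).
$$

*(b) Call the learner* tuned *if $\kappa=0$ and $\eta=\min\big\{1/(4L),\sqrt{\ln N/((L+\beta/h)T)}\big\}$. A tuned learner satisfies*

$$
\mathbb E\sum_tr_t(i)\le\alpha T+O\big(\sqrt{(L+\beta/h)T\ln N}\big).
$$

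Part (b) has the form (2.2). To remove its dependence on $L$, we let each agent slightly reweight its regret against each expert.

**Proposition 1 (Correction).** *Suppose the problem has ratio $(\alpha,\beta)$ on $\mathcal A$, and let $\varepsilon\in(0,1/2]$. Suppose that, before acting in round $t$, an agent can compute a distribution $p_t$ and numbers $\delta_t(i)\in[-\varepsilon/2,\varepsilon/2]$. Define*

$$
\theta_t(i)=\frac12+\frac{1-\varepsilon/2}{\varepsilon}\,\delta_t(i),\qquad
\pi'_t(i)=\theta_t(i)\,\xi_t(i)+(1-\theta_t(i))\,p_t,
\tag{3.1}
$$

*where an action is identified with its point mass. With probability $\varepsilon$, the agent serves a private tuned learner that has $L=1$ and advice $\pi'_t$. Otherwise it plays from $p_t$. Then, with $r_t(i)=\ell_t(p_t)-\ell_t(\xi_t(i))$, its expected regret against expert $i$ is at most*

$$
\Big(1-\frac\varepsilon2\Big)\,\mathbb E\sum_t\big(1-\delta_t(i)\big)r_t(i)+\varepsilon\alpha T+O\big(\sqrt{\varepsilon\beta T\ln N}\big).
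$$

*Proof sketch.* The advice $\pi'_t(i)$ improves on $p_t$ by $\theta_t(i)r_t(i)$, and the private learner collects this improvement in an $\varepsilon$ fraction of the rounds. The regret that remains has weight $1-\varepsilon\theta_t(i)=(1-\varepsilon/2)(1-\delta_t(i))$. Appendix A.3 gives the full proof. ∎

**A Toy Example.** Suppose the agent observes $r_t(i)$ exactly. Fix one expert and one block, and let $R=\sum_tr_t$. Prod controls $\eta^{-1}\ln(1+\eta R)\approx R-\eta R^2/2$, so it can lose about $\eta L^2/2$ per block. If $\eta L\le\varepsilon/2$, we may take $\delta_t=\eta\sum_{s<t}r_s$, which gives

$$
\sum_t(1-\delta_t)r_t=R-\frac\eta2R^2+\frac\eta2\sum_tr_t^2.
$$

The negative term cancels the loss of Prod, and only $\eta L/2$ remains.

Yu and Zhao (2026, Proposition 1) use the same quadratic identity to obtain a negative term from a correction made outside the base learner. Their correction modifies gradients, whereas ours modifies the advice. The mixtures in (3.1) are a form of confidence-rated experts (Blum and Mansour, 2007). Predicting feedback that is still in transit appears in Flaspohler et al. (2021), and reweighting delayed feedback appears in Jin et al. (2022).

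## 4 Centralized Regret on Every Network

Fix a real number $k\in[1,\min\{m,\beta\}]$. Let $\rho_k$ be the smallest positive integer such that every ball of radius $\rho_k$ contains at least $k$ agents. Connectivity gives $\rho_k\le k$.

> **Algorithm 2: Cooperation with corrected advice**
>
> Set $L=3\rho_k$, $\ \varepsilon=1/(2k)$, $\ \eta=\min\{1/(4L),\sqrt{k\ln N/(\beta T)}\}$ and $\kappa=3\eta^3L^2/\varepsilon$.
>
> Choose a maximal family of disjoint balls of radius $\rho_k$ as teams. Assign each member to its own team, and each other agent to a team whose center is within distance $2\rho_k$. Each team runs Algorithm 1 with advice $\xi_t$ and $f=1-\varepsilon$.
>
> In round $t\in I_j$, agent $v$ does the following.
>
> 1. Compute $p_t$ for its team, and the sum $G_t=\sum_{s\in I_j,\,s<t}\hat g_s^v$ of its own records.
> 2. Let $\delta_t(i)$ be $\eta G_t(i)$ clipped to $[-\varepsilon/2,\varepsilon/2]$.
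> 3. Play as in Proposition 1. If it plays from $p_t$, record $\hat g_t^v$ as in Algorithm 1. Otherwise record $0$.
>
> Agents outside the teams use their records only in step 1.

**Theorem 1.** *Suppose the problem has ratio $(\alpha,\beta)$ on $\mathcal A$. On every connected graph, Algorithm 2 guarantees, for every agent $v$,*

$$
\mathrm{Reg}_T(v)\le2\alpha T+O\Big(\sqrt{\frac{\beta T\ln N}{k}}+k^2\rho_k^2\ln N\Big).
$$

*In particular, the choice $k=\min\{m,\beta\}$ gives*

$$
\mathrm{Reg}_T(v)\le2\alpha T+O\Big(\sqrt{(1+\beta/m)T\ln N}+\min\{m,\beta\}^4\ln N\Big).
$$

The leading term cannot be improved as a function of $\beta,m,N$ and $T$.

**Proposition 2.** *Let $\beta\ge1$ and $T\ge2\max\{1,\beta/m\}\log_2N$. There is a problem with ratio $(0,\beta)$ on $\mathcal A$ on which, under any algorithm, every agent has worst-case regret $\Omega(\sqrt{(1+\beta/m)T\ln N})$. This holds even on the complete graph.*

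Both proofs are in Appendix B. Three features of Theorem 1 deserve mention.

① **Network.** A path and a complete graph have the same leading term. The additive term has a bound that depends on neither the horizon nor the graph.

② **Feedback.** The estimators of Lemma 1 may be biased and may depend discontinuously on the weights. The agents need not observe their losses.

③ **Analysis.** An agent's own records are much noisier than the team average. They enter the correction only through their conditional mean and a clipping error. The clipping error is of second order in $\eta$ and produces the additive term.

## 5 Local Regret under a Restricted Information Ratio

The corrected advice (3.1) contains the team's distribution $p_t$. This is why Theorem 1 needs a bounded ratio on all playable actions. Suppose now that the ratio is bounded only on a set $\mathcal C$ containing the experts' recommendations. Define

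$$
\tau_v=\min\{\tau\in\{1,2,\dots\}:\ \tau\,|B(v,\tau)|\ge\beta\}.
$$

**Theorem 2.** *Suppose the problem has ratio $(\alpha,\beta)$ on $\mathcal C$ and all advice lies in $\mathcal C$. One algorithm guarantees, simultaneously for all agents $v$,*

$$
\mathrm{Reg}_T(v)\le\alpha T+O\big(\sqrt{\tau_vT\ln N}\big).
$$

Each team runs block learners at geometrically increasing time scales and serves the slower ones less often. A distant agent follows a learner whose time scale matches its distance. The next result shows that this rate is optimal at every vertex of every graph.

**Theorem 3.** *Fix a connected graph, an agent $v$, $\beta\ge1$, $N\ge2$ and $T\ge\tau_v\log_2N$. There is a problem with ratio $(1/T,\beta)$ on a set $\mathcal C$ such that, for every algorithm, some sequence of outcomes and advice in $\mathcal C$ forces*

$$
\mathrm{Reg}_T(v)\ge\tfrac1{91}\sqrt{\tau_vT\lfloor\log_2N\rfloor}.
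$$

The proofs are in Appendix C. When $m\ge\beta$, the optimal rate in this setting is $\Theta(\sqrt{T\log N})$ on the complete graph and $\Theta(\beta^{1/4}\sqrt{T\log N})$ on a path. Thus the assumption of Theorem 1 cannot be weakened to a bound on the comparator actions alone.

## 6 Application to Structured Bandits and Partial Monitoring

We apply Theorem 1 to four models. In the first three, each observed loss may be replaced by an independent random variable in $[0,1]$ with the correct mean.

- **Linear bandits.** Actions have features in $\mathbb R^d$, losses are linear in the features, and an agent observes its own loss.
- **Feedback graphs.** Playing an action reveals the losses in its closed neighborhood in a fixed undirected graph on $\mathcal A$. This graph has independence number $\iota$.
- **Convex bandits.** Losses are convex functions from a convex body in $\mathbb R^d$ to $[0,1]$. An agent observes its own loss and competes with every point of the body.
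- **Globally observable games.** There are $K$ actions, a reference action $b_0$, and functions $\phi_b:\mathcal A\times\Sigma\to[-F,F]$, with $F\ge1$, such that $\ell_z(b)-\ell_z(b_0)=\sum_{a,\sigma}P_z(\sigma\mid a)\phi_b(a,\sigma)$ for all $b$ and $z$.

**Corollary 1.** *Let $T\ge2$. On every connected graph, all agents can simultaneously achieve the regret in Table 2, up to an additive $O(\min\{m,\beta\}^4\ln N)$. For convex bandits, $\ln N=O(d\log(dT))$.*

**Table 2.** Leading terms of the individual regret, in $O(\cdot)$ notation.

| Model | $\beta$ | Regret |
|---|---|---|
| Linear bandits | $d$ | $\sqrt{(1+d/m)T\ln N}$ |
| Feedback graphs | $\iota$ | $\sqrt{(1+\iota/m)T\ln N}$ |
| Convex bandits | $O(d^4\log(dT))$ | $\sqrt{dT\log(dT)}+d^{5/2}\log(dT)\sqrt{T/m}$ |
| Globally observable games | $4F^2K^2/\alpha$ | $(F^2K^2\ln N/m)^{1/3}T^{2/3}+\sqrt{T\ln N}$ |

The proof is in Appendix D. The first two rows allow arbitrary expert advice, so they cover contextual problems with $N$ policies. The third row divides the single-agent bound of Lattimore (2020) by $\sqrt m$, down to $\tilde O(\sqrt{dT})$. It tolerates noise, which prevents neighbors from estimating gradients by taking differences at very close points.

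## 7 Conclusion

When the information ratio is bounded on all actions, slow communication costs only an additive term in cooperative partial monitoring. When it is bounded only on the comparators, each agent's optimal rate is governed by the local quantity $\tau_v$.

Our results concern expected regret against an oblivious adversary, with a known graph and unrestricted messages. The algorithms are not computationally efficient in general, and we do not claim that the additive term in Theorem 1 is optimal.

## A Omitted Details in Section 3

### A.1 Proof of Lemma 1

Let $\nu=\sum_iq(i)\pi(i)\in\Delta(\mathcal C)$. Throughout, $b$ ranges over the support of $\nu$. Let $\mathcal K$ be the set of pairs $(p,H)$, with $p\in\Delta(\mathcal A)$ and $H_b:\mathcal A\times\Sigma\to\mathbb R$, such that

$$
\sum_b\nu(b)H_b=0,\qquad\sum_{a,b}\nu(b)\frac{\|H_b(a,\cdot)\|_\infty^2}{p(a)}\le\beta.
$$

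Here $0/0=0$, and $x/0=\infty$ for $x>0$. The set $\mathcal K$ is compact and convex. Consider

$$
\Phi\big((p,H),(z_b)\big)=\sum_b\nu(b)\Big[\ell_{z_b}(p)-\ell_{z_b}(b)-\sum_{a,\sigma}P_{z_b}(\sigma\mid a)H_b(a,\sigma)\Big],
$$

which is affine in each of its two arguments.

Fix $(z_b)$, take $p$ from (2.1) applied to $\nu$, and put $\mathcal I=\sum_{a,b}p(a)\nu(b)D_{ab}^2$. If $\mathcal I=0$, then $H=0$ gives $\Phi\le\alpha$. Otherwise, let $E_{ab}=\{\sigma:P_{z_b}(\sigma\mid a)>P_{\bar z}(\sigma\mid a)\}$ and define

$$
\tilde g_b(a,\sigma)=\sqrt{\beta/\mathcal I}\;D_{ab}\big(\mathbf 1\{\sigma\in E_{ab}\}-\tfrac12\big),\qquad
H_b(a,\sigma)=p(a)\Big(\tilde g_b-\sum_{b'}\nu(b')\tilde g_{b'}\Big)(a,\sigma).
$$

In the seminorm $\big(\sum_{a,b}p(a)\nu(b)\|g_b(a,\cdot)\|_\infty^2\big)^{1/2}$, the family $\tilde g$ has size $\sqrt\beta/2$. Subtracting its $\nu$-average at most doubles this size, so $(p,H)\in\mathcal K$. Also,

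$$
\sum_b\nu(b)\sum_{a,\sigma}P_{z_b}(\sigma\mid a)H_b(a,\sigma)=\sum_b\nu(b)\big(\mathbb E_{p,z_b}-\mathbb E_{p,\bar z}\big)\tilde g_b=\sqrt{\beta\mathcal I}.
$$

Hence $\Phi\le\alpha$ in this case too. By Sion's minimax theorem, a single pair $(p,H)\in\mathcal K$ satisfies $\Phi\le\alpha$ for all $(z_b)$.

For this pair, put $g_b^0(a,\sigma)=H_b(a,\sigma)/p(a)$, and define

$$
M_b^0=\sum_ap(a)\|g_b^0(a,\cdot)\|_\infty^2,\qquad c_b=\sup_z\big[\ell_z(p)-\ell_z(b)-\mathbb E_{p,z}\,g_b^0\big].
$$

Then $\langle\nu,M^0\rangle\le\beta$, $\ \langle\nu,c\rangle\le\alpha$, and $|c_b|\le1+\sqrt{M_b^0}$.

Set $g_b=g_b^0+c_b$. By construction, $\mathbb E_{p,z}\,g_b\ge\ell_z(p)-\ell_z(b)$ and $\sum_b\nu(b)g_b\le\alpha$. Furthermore,

$$
\mathbb E_{p,z}\,g_b^2\le\big(1+2\sqrt{M_b^0}\big)^2\le2+8M_b^0=:M_b,\qquad\langle\nu,M\rangle\le10\beta.
$$

Finally, let $g(i)$ and $M(i)$ be the averages of $g_b$ and $M_b$ over $b\sim\pi(i)$. The claims follow from linearity and Jensen's inequality. ∎

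### A.2 Proof of Lemma 2

**Part (a).** Condition on $\mathcal F_j$. Then $p_t,g_t,M_t$ are fixed for all $t\in I_j$, and the records of the block are independent. For any expert, the variable $Z=1+\eta\hat U_j+\kappa Q_j$ therefore satisfies

$$
\mu:=\mathbb E_jZ=1+\eta U_j+\kappa Q_j\ge\tfrac34,\qquad\mathrm{Var}_j(Z)\le V:=\eta^2Q_j/h.
$$

Since $1/4-Z\le(\mu-Z)-1/4\le(\mu-Z)^2$, we have $\max\{Z,1/4\}\le Z+(\mu-Z)^2$. Thus $\mathbb E_j\Psi_j\le\mu+13V$. Averaging over $q_j$ and using $\ln y\le y-1$ and Lemma 1 gives

$$
\mathbb E_j\ln\langle q_j,\Psi_j\rangle\le|I_j|\big(\eta\alpha+10\beta(\kappa+13\eta^2/h)\big).
\tag{A.1}
$$

Now consider the fixed expert $i$. Define

$$
y_0=e^{x_j}\in[1/2,3/2],\qquad c=1/4+12V,\qquad\psi(y)=\ln\big(\max\{y,1/4\}+12V\big).
$$

For every real $y$,

$$
\psi(y)\ge\psi(y_0)+\psi'(y_0)(y-y_0)-\frac{(y-y_0)^2}{2c^2}.
$$

For $y\ge1/4$, this follows from $\psi''\ge-1/c^2$. It extends to $y<1/4$ because there the left side is constant and the right side is increasing.

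By assumption $y_0\le\mu$, and $\psi$ is nondecreasing. Hence

$$
\mathbb E_j\psi(Z)\ge\mathbb E_j\psi(Z-\mu+y_0)\ge\ln(y_0+12V)-\frac V{2c^2}.
$$

Since $y_0+12V\le6c$ and $c\ge1/4$,

$$
\ln\Big(1+\frac{12V}{y_0}\Big)\ge\frac{12V}{y_0+12V}\ge\frac{2V}c\ge\frac V{2c^2}.
$$

It follows that

$$
\mathbb E_j\ln\Psi_j(i)\ge x_j.
\tag{A.2}
$$

The identity $\ln\Psi_j(i)-\ln\langle q_j,\Psi_j\rangle=\ln q_{j+2}(i)-\ln q_j(i)$ telescopes separately over odd and even $j$. Its total is at most $2\ln N$. Taking expectations and using (A.1) and (A.2) proves (a).

**Part (b).** Let $R_j=\sum_{t\in I_j}r_t(i)$ and $x_j=\eta R_j-\eta^2L|I_j|\in[-5/16,1/4]$. We have $R_j^2\le L|I_j|$, and $e^{y-y^2}\le1+y$ for $|y|\le1/2$. Therefore $e^{x_j}\le1+\eta R_j\le1+\eta U_j(i)$. Part (a) yields

$$
\mathbb E\sum_tr_t(i)\le\alpha T+\frac{2\ln N}\eta+\eta T\Big(L+\frac{130\beta}h\Big).
$$

The tuned rate gives the claimed bound plus $8L\ln N$. If $L\ln N\le T$, this extra term is at most $8\sqrt{LT\ln N}$. Otherwise the claim follows from $\sum_tr_t(i)\le T$. ∎

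### A.3 Proof of Proposition 1

We have $\theta_t(i)\in[0,1]$, so $\pi'_t(i)\in\Delta(\mathcal A)$. This advice does not depend on the randomness of round $t$. Let $p'_t$ be the private learner's distribution. Lemma 2(b), with $L=1$ and $h=\varepsilon$, gives

$$
\mathbb E\sum_t\big(\ell_t(p'_t)-\ell_t(\pi'_t(i))\big)\le\alpha T+O\big(\sqrt{\beta T\ln N/\varepsilon}\big).
$$

Since $\ell_t(\pi'_t(i))=\ell_t(p_t)-\theta_t(i)r_t(i)$, the agent's conditional expected regret in round $t$ equals

$$
(1-\varepsilon)\ell_t(p_t)+\varepsilon\ell_t(p'_t)-\ell_t(\xi_t(i))
=\big(1-\varepsilon\theta_t(i)\big)r_t(i)+\varepsilon\big(\ell_t(p'_t)-\ell_t(\pi'_t(i))\big).
$$

Sum over $t$ and substitute $1-\varepsilon\theta_t(i)=(1-\varepsilon/2)(1-\delta_t(i))$. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 1

By maximality of the family of balls, the assignment of agents to teams exists. Each agent is within distance $3\rho_k=L$ of every member of its team, so the algorithm can be implemented. Each team has $h\ge k/2$.

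Fix an agent $v$ and an expert $i$, and omit $i$ from the notation. For $t\in I_j$, the numbers $r_t,u_t,M_t$ are $\mathcal F_j$-measurable. Define

$$
A_j=\sum_{t\in I_j}\big(1-\mathbb E_j\delta_t\big)r_t.
$$

Then $A_j$ is $\mathcal F_j$-measurable, $|A_j|\le5L/4$, and $\mathbb E\sum_jA_j=\mathbb E\sum_t(1-\delta_t)r_t$.

**Correction Analysis.** For $t\in I_j$, let $Y_t=\sum_{s\in I_j,\,s<t}u_s$. The agent's records satisfy $\mathbb E_j\hat g_s^v=u_s$ and $\mathbb E_j(\hat g_s^v)^2\le2M_s$. Also $u_s^2\le M_s$. By Cauchy–Schwarz,

$$
\mathbb E_jG_t=Y_t,\qquad\mathbb E_jG_t^2\le2LQ_j,\qquad Y_t^2\le LQ_j.
$$

Clipping a number $y$ to $[-\varepsilon/2,\varepsilon/2]$ changes it by at most $y^2/(2\varepsilon)$. Therefore

$$
|\mathbb E_j\delta_t-\eta Y_t|\le\eta^2LQ_j/\varepsilon.
$$

Let $\omega_t=1/(1+\eta Y_t)$. Since $\eta Y_t\ge-\eta L\ge-1/4$, we have $0<\omega_t\le4/3$. Using $\varepsilon\le1/2$,

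$$
|\omega_t-(1-\eta Y_t)|=\eta^2Y_t^2\,\omega_t\le\eta^2LQ_j/\varepsilon.
$$

These two estimates and $|r_t|\le1$ give

$$
A_j\le\sum_{t\in I_j}\omega_tr_t+2\eta^2L^2Q_j/\varepsilon.
\tag{B.1}
$$

**Team Regret Analysis.** We have $1+\eta\omega_tu_t=(1+\eta Y_t+\eta u_t)/(1+\eta Y_t)$, so the product of these factors over the block is $1+\eta U_j$. Since $u_t\ge r_t$ and $|\eta\omega_tr_t|\le1/3$,

$$
\ln(1+\eta U_j)\ge\sum_{t\in I_j}\ln(1+\eta\omega_tr_t)\ge\eta\sum_{t\in I_j}\omega_tr_t-2\eta^2|I_j|.
\tag{B.2}
$$

Set $x_j=\eta A_j-2\eta^2|I_j|$ and $\zeta_j=2\eta^3L^2Q_j/\varepsilon$. Then $x_j\in[-7/16,5/16]$. By (B.1) and (B.2),

$$
1+\eta U_j\ge e^{x_j-\zeta_j}\ge e^{x_j}(1-\zeta_j)\ge e^{x_j}-\tfrac32\zeta_j=e^{x_j}-\kappa Q_j.
$$

Lemma 2(a) therefore applies. Using $h\ge k/2$, $\ k\le\beta$ and $\kappa=6k\eta^3L^2$, we obtain

$$
\mathbb E\sum_jA_j\le\alpha T+\frac{2\ln N}\eta+\frac{262\,\eta\beta T}k+60\,k\eta^2L^2\beta T.
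$$

**Overall Regret Analysis.** By the choice of $\eta$, the right side is at most

$$
\alpha T+264\sqrt{\beta T\ln N/k}+(8L+60k^2L^2)\ln N.
$$

Proposition 1 multiplies this nonnegative bound by $1-\varepsilon/2$ and adds $\varepsilon\alpha T+O(\sqrt{\beta T\ln N/k})$. Substituting $L=3\rho_k$ proves the first claim. The second follows from $\rho_k\le k$ and $\beta/\min\{m,\beta\}\le1+\beta/m$. ∎

### B.2 Proof of Proposition 2

We use the following fact here and in Appendix C.2. For $0\le y\le1/4$, the KL divergence between two random signs with means $y$ and $-y$ is

$$
y\ln\frac{1+y}{1-y}\le\frac{8y^2}3.
\tag{B.3}
$$

Let $\mathcal A=\{\pm1\}$, and index the outcomes by $z\in[-1,1]$. Set $\ell_z(a)=1/2-az/8$. Under either action, the signal is a random sign with mean $z/(4\sqrt\beta)$. Then $D_{ab}=|z_b-\bar z|/(8\sqrt\beta)$. For $p=q$, the left side of (2.1) equals $\frac18\sum_bq(b)\,b\,(z_b-\bar z)$. Cauchy–Schwarz shows that the ratio is $(0,\beta)$.

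Put $\lambda=\max\{1,\beta/m\}$, $\ J=\lfloor\log_2N\rfloor$, $\ n=\lfloor T/J\rfloor\ge\lambda$ and $\Delta=\frac14\sqrt{\lambda/n}$. Use $J$ phases of $n$ rounds, with $z=0$ in any remaining rounds. Take one expert for each assignment of an action to each phase, duplicating experts if necessary.

In each phase, draw an independent uniform sign $s$.

- If $m\le\beta$, use $z_t=s\Delta$. By (B.3), the KL divergence between the laws of all $nm$ signals under the two values of $s$ is at most $1/96$.
- If $m>\beta$, draw $z_t\in\{\pm1\}$ independently with mean $s\Delta$. Even if past outcomes are revealed, the KL divergence is at most $1/6$.

By Pinsker's inequality, in each round a given agent plays $-s$ with probability at least $1/4$. Doing so costs $\Delta/4$ in expectation against the expert that recommends $s$ in every phase. The total is at least $Jn\Delta/16=\Omega(\sqrt{\lambda JT})$, and some fixed outcome sequence attains this value. ∎

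## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 2

**Teams.** Process the agents in nondecreasing order of $\tau_v$. Make $v$ a center if $B(v,2\tau_v)$ is disjoint from $B(c,2\tau_c)$ for all earlier centers $c$. The team of a center $c$ is $S_c=B(c,\tau_c)$. The teams are disjoint, and $|S_c|\ge\beta/\tau_c$. We need two further properties.

(i) Every agent $v$ has a center $c$ such that $\tau_c\le\tau_v$ and $B(v,2\tau_v)$ meets $B(c,2\tau_c)$. In particular, $\mathrm{dist}(v,c)\le4\tau_v$. This follows directly from the construction.

(ii) If $v\in S_c$, then $\tau_c<2\tau_v$. Suppose instead that $2\tau_v\le\tau_c$. Then $B(v,2\tau_v)\subseteq B(c,2\tau_c)$. The center $c'$ given by (i) has $\tau_{c'}\le\tau_v<\tau_c$, so $c'\ne c$. But $B(c',2\tau_{c'})$ then meets $B(c,2\tau_c)$, a contradiction.

**Learners.** For each center $c$ and each $l=0,\dots,\lceil\log_2m\rceil$, run a tuned block learner with team $S_c$, block length $L=2^{l+1}\tau_c$ and serving probability $f_l$. Choose $f_l\ge2^{-l-1}$ with $\sum_lf_l=1$. In each round, every member draws a fresh index $l$ with probability $f_l$ and serves that learner.

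Learner $(c,l)$ has $\beta/h\le L$. By Lemma 2(b), its distributions have expected regret at most

$$
\alpha T+O\big(\sqrt{2^l\tau_cT\ln N}\big)
\tag{C.1}
$$

against each expert. Every agent within distance $2^l\tau_c$ of $c$ is within distance $L$ of all members, so it can compute these distributions.

**Individual Regret.** A member's expected regret against an expert is the $f$-average of the learners' regrets. We have $f_l\le2^{-l}$ after assigning all spare probability to $l=0$, so $\sum_lf_l2^{l/2}=O(1)$. Then (C.1) and (ii) give the claim for members.

An agent $v$ outside the teams takes the center $c$ from (i) and the smallest $l$ with $2^l\tau_c\ge\mathrm{dist}(v,c)$. It always plays from the distribution of learner $(c,l)$. Since $2^l\tau_c\le8\tau_v$, (C.1) gives the claim. ∎

### C.2 Proof of Theorem 3

**The Problem.** Let $\mathcal X$ be a finite $(1/T)$-net of $[-1,1]$. Add two further actions $\mathcal C=\{b_{+1},b_{-1}\}$, and let $\mathcal A=\mathcal X\cup\mathcal C$.

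For $s\in\{\pm1\}$ and $\vartheta\in[-1,1]$, let $\gamma(x)=\mathrm{sign}(x-\vartheta)$, with $\mathrm{sign}(0)=1$. The outcome $(s,\vartheta)$ has losses

$$
\ell(x)=\tfrac12+\tfrac18\gamma(x)(x-s),\qquad\ell(b_s)=\tfrac12,\qquad\ell(b_{-s})=1.
$$

Playing $x\in\mathcal X$ returns a random sign with mean $\gamma(x)/(4\sqrt\beta)$. Playing an action in $\mathcal C$ returns a uniform sign. Let $\mathcal Z$ be the convex hull of these outcomes, and let $\gamma_z$ be the corresponding average of $\gamma$.

**The Information Ratio.** For $x\in\mathcal X$ and both signs $s'$,

$$
\ell_z(x)-\ell_z(b_{s'})\le\tfrac18\gamma_z(x)(x-s').
$$

For an outcome $(s,\vartheta)$, this is an equality when $s'=s$ and has slack at least $1/4$ when $s'=-s$. It extends to $\mathcal Z$ by linearity.

Given $q$ and outcomes $z_{\pm1}$, let $\bar s=\sum_sq(b_s)s$. Let $p$ be the point mass at some $x\in\mathcal X$ with $|x-\bar s|\le1/T$. The left side of (2.1) is at most

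$$
\frac18\gamma_{\bar z}(x)(x-\bar s)+\frac18\sum_sq(b_s)\big(\gamma_{z_s}(x)-\gamma_{\bar z}(x)\big)(\bar s-s)
\le\frac1T+\sqrt{\beta\sum_sq(b_s)D_{xb_s}^2}.
$$

The inequality uses Cauchy–Schwarz and $D_{xb_s}=|\gamma_{z_s}(x)-\gamma_{\bar z}(x)|/(8\sqrt\beta)$. Thus the ratio on $\mathcal C$ is $(1/T,\beta)$.

**The Adversary.** Write $\tau=\tau_v$, and set

$$
J=\lfloor\log_2N\rfloor,\qquad n=\lfloor T/(J\tau)\rfloor\ge1,\qquad H=\lceil2\sqrt n\rceil\le3\sqrt n.
$$

Use $J$ independent phases, each with $n$ blocks of $\tau$ rounds. Take one expert for each assignment of an action of $\mathcal C$ to each phase, duplicating experts if necessary.

In each phase, draw a symmetric random walk $\vartheta_0=0,\vartheta_1,\dots,\vartheta_n$ with steps $\pm1/H$, absorbed at $\pm1$. Then draw a sign $s$ with mean $\vartheta_n$. Block $l$ uses the outcome $(s,\vartheta_l)$. Any remaining rounds repeat the last outcome and advice. We compare agent $v$ with the expert that recommends $b_s$ in every phase.

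Consider a round $t$ in block $l$. The signals do not depend on $s$ given the walk, and the walk is a martingale. So $s$ has mean $\vartheta_l$ given the walk up to step $l$ and the agent's action. The conditional expected regret of an action $x\in\mathcal X$ is therefore $|x-\vartheta_l|/8$, and that of $b_{s'}$ is $|s'-\vartheta_l|/4$. Identifying $b_{\pm1}$ with $\pm1$, the expected regret of the round is at least

$$
\tfrac18\,\mathbb E\,|a_t^v-\vartheta_l|.
\tag{C.2}
$$

In particular, the remaining rounds contribute a nonnegative amount.

**Limited Information.** Since $\mathbb E\vartheta_{l-1}^2\le n/H^2\le1/4$, the walk is not yet absorbed at step $l-1$ with probability at least $3/4$. Condition on such a walk up to step $l-1$, on all signals before block $l$, and on all agents' internal randomness. Then $\vartheta_l$ is uniform on two points at distance $2/H$.

Let $\Lambda$ be the set of pairs $(w,t')$ such that $t'<t$ lies in block $l$ and $\mathrm{dist}(v,w)\le t-t'$. The action $a_t^v$ is determined by the signals indexed by $\Lambda$. By the triangle inequality, the action at each pair in $\Lambda$ is determined by earlier signals indexed by $\Lambda$. Minimality of $\tau$ gives

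$$
|\Lambda|\le(\tau-1)\,|B(v,\tau-1)|<\beta.
$$

By (B.3), each signal contributes at most $1/(6\beta)$ to the KL divergence between the two values of $\vartheta_l$. By the chain rule and Pinsker's inequality, the two laws of $a_t^v$ are within total variation distance $1/2$. Hence the conditional expectation of $|a_t^v-\vartheta_l|$ is at least $1/(2H)$.

By (C.2), each of the $Jn\tau$ rounds contributes at least $3/(64H)\ge1/(64\sqrt n)$. Since $n\ge T/(2J\tau)$, the total is at least

$$
\frac{J\tau\sqrt n}{64}\ge\frac{\sqrt{J\tau T}}{91}.
$$

Some fixed outcome sequence attains this value. ∎

## D Proofs for Section 6

We verify Definition 1 on $\mathcal A$ and apply Theorem 1. Observed losses are rounded to Bernoulli variables. Under bandit feedback, this gives $D_{ab}=|\ell_{z_b}(a)-\ell_{\bar z}(a)|$.

**Linear Bandits.** We follow Russo and Van Roy (2016). Take $p=q$, and define the matrix

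$$
W_{ab}=\sqrt{q(a)q(b)}\,\big(\ell_{\bar z}(a)-\ell_{z_b}(a)\big).
$$

Its rank is at most $d$, and the left side of (2.1) is $\operatorname{tr}W\le\sqrt d\,\|W\|_F$. The ratio is therefore $(0,d)$.

**Feedback Graphs.** Take $p=q$. Let $e_b=|\ell_{z_b}(b)-\ell_{\bar z}(b)|$, and let $o_b$ be the $q$-mass of the closed neighborhood of $b$. Every action $a$ in this neighborhood has $D_{ab}\ge e_b$. Summing over the support of $q$,

$$
\sum_bq(b)e_b\le\sqrt{\sum_b\frac{q(b)}{o_b}}\ \sqrt{\sum_bq(b)\,o_b\,e_b^2}\le\sqrt{\iota\sum_{a,b}q(a)q(b)D_{ab}^2}.
$$

The last step uses the inequality $\sum_bq(b)/o_b\le\iota$, which holds for every undirected graph (Mannor and Shamir, 2011). The ratio is therefore $(0,\iota)$.

**Convex Bandits.** By John's theorem, we may assume that the body $\mathcal X$ contains the unit ball centered at the origin and has diameter $D\le2d$. Let $\mathscr F$ be the convex set of functions $\mathcal X\to[0,1]$ that are $T$-Lipschitz and $1/((T+1)D^2)$-strongly convex.

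Theorem 3 of Lattimore (2020) gives the following, with $\beta=O(d^4\log(dT))$. For every $\bar f\in\mathscr F$ and every finitely supported distribution $\mu$ on $\mathscr F$, some probability measure $\varrho$ on $\mathcal X$ satisfies

$$
\int\bar f\,\mathrm d\varrho-\int\min_{\mathcal X}f\,\mathrm d\mu(f)\le\frac1T+\sqrt{\beta\iint(\bar f-f)^2\,\mathrm d\varrho\,\mathrm d\mu(f)}.
$$

Let $\mathcal A$ be a net of $\mathcal X$ with mesh $1/(T^2\sqrt\beta)$ and $\ln|\mathcal A|=O(d\log(dT))$. Round $\varrho$ to the nearest net points. This increases the left side by at most $1/T$ and decreases the square root by at most $2/T$. Since $f(b)\ge\min_{\mathcal X}f$, the class $\mathscr F$ has ratio $(4/T,\beta)$ on $\mathcal A$.

Now let $f:\mathcal X\to[0,1]$ be any convex loss. When the algorithm selects $x$, the agent plays $(1-1/T)x$ and forms an unbiased observation of

$$
\tilde f(x)=\frac{T\,f((1-1/T)x)+\|x\|^2/D^2}{T+1}.
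$$

The ball of radius $1/T$ around $(1-1/T)x$ lies in $\mathcal X$, so the subgradients of $f$ at this point have norm at most $T$. Hence $\tilde f\in\mathscr F$. Moreover,

$$
|\tilde f(x)-f((1-1/T)x)|\le1/T,\qquad f((1-1/T)x)\le f(x)+1/T.
$$

The transformation and the net therefore change the regret by $O(1)$. Apply Theorem 1 with one constant expert for each net point.

**Globally Observable Games.** For $\alpha\in(0,1]$, take $p(a)=(1-\alpha)q(a)+\alpha/K$. Since $\sum_bq(b)\ell_{z_b}(b_0)=\ell_{\bar z}(b_0)$, the left side of (2.1) is at most

$$
\alpha+2F\sum_{a,b}q(b)D_{ab}\le\alpha+\sqrt{\frac{4F^2K^2}\alpha\sum_{a,b}p(a)q(b)D_{ab}^2}.
$$

The ratio is therefore $(\alpha,4F^2K^2/\alpha)$. Choose $\alpha=\big(F^2K^2\ln N/(mT)\big)^{1/3}$. If this value exceeds $1$, the claimed bound exceeds $T$ and holds trivially. ∎
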